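# On the Representation Power of Arbitrary Pooling Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Set pooling networks accept inputs of any cardinality, but their power over unbounded cardinalities has mostly been studied one pooling function at a time. In this paper we treat bounded poolings together, with no smoothness or invertibility assumption. We show that componentwise multiplication in the complex unit disc simulates every bounded, finite-dimensional, Hölder pooling, and every order-invariant recurrent network whose bounded state affects future outputs in a uniformly Hölder way. The error is at most $\epsilon$ on all inputs of all sizes, and the latent dimension is polynomial in $1/\epsilon$. More generally, we determine the uniform closure of these product networks exactly. It consists of the stable functions that have finite memory at every precision and admit coresets of bounded size. The coreset condition is automatic if precision $r$ needs at most $\exp(O(r^{-\alpha}))$ bits of memory with $\alpha<1$. This exponent is sharp: at $\alpha=1$ there is a stable function that no sum or product pooling of finite width can approximate.

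## 1 Introduction

*PointNet* [15] and *Deep Sets* [23] embed each element of a set, combine the embeddings with a commutative and associative operation $\oplus$, and decode the result:

$$F(A)=\rho\Big(\bigoplus_{a\in A}\varphi(a)\Big).$$

Bueno and Hylton [2] showed that the choice of pooling is decisive once cardinality is unbounded. The uniform limits of max-pooling networks are the Hausdorff uniformly continuous functions, and those of average-pooling networks are the Wasserstein uniformly continuous functions. On a cube, these classes share only the constants. Their paper ends by asking for a theory covering all pooling functions.

There are many candidates, including top-$k$ selection, saturating sums, fuzzy connectives, and operations learned from data [14]. Does each new pooling open up a new class of functions? We show that, for bounded states and under a mild regularity condition, one pooling already yields them all.

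**All Bounded Poolings at Once:** Multiplication in the unit disc simulates every bounded Hölder pooling in $\mathbb R^m$. The width and the Lipschitz constant of the decoder are polynomial in $1/\epsilon$, and are independent of the cardinality and the input domain. The same holds for order-invariant recurrent networks (Corollary 3.5).

**Exact Characterization:** We give necessary and sufficient conditions for a function to be a uniform limit of product networks (Theorem 3.3). The main condition is the existence of bounded coresets, which play the role of the critical points of PointNet.

**A Memory Threshold:** Let $H(r)$ be the number of bits that must be kept about one part of the input to evaluate the function within $r$, whatever the other part is. A stable function is approximable whenever $\int_0^1\log(1+H(r))\,dr<\infty$ (Theorem 3.4). This allows very large infinite-dimensional state spaces. Approximation can fail when $\log H(r)=O(1/r)$ (Theorem 4.1).

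**Consequences for DeepSets:** Sum-pooling can replace multiplication when the inputs are scalars. It also suffices on every input domain when the pooling to be simulated is irreversible (Corollary 3.6).

**Related work.** Approximating *all* continuous functions of $n$ points by sum-pooling requires latent dimension growing linearly in $n$ [18, 20]. Yao, Levin and Díaz [22] extend [2] by proving universality of particular architectures on compact subsets of sequence and measure spaces. Rosenbluth, Toenshoff and Grohe [17] show that, for bounded features, sums approximate means and maxima uniformly in the input size. Ong and Veličković [14] propose learning an arbitrary commutative monoid, and Cohen-Karlik et al. [3] propose order-invariant recurrent networks. Complex product pooling is due to DeBenedetto and Chiang [4], who justify it by approximately diagonalizing linear automata over finite alphabets. Our results concern nonlinear operations on continuous domains.

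Two other lines of work are close in spirit. Li, Nguyen and Woodruff [13] convert turnstile streaming algorithms into linear sketches. They use deletions, which are unavailable here. De Leeuw and Glicksberg [5] extend Bohr's approximation theorem for almost periodic functions to certain commutative semigroups, and Theorem 3.3 is a theorem of this kind for multisets. The examples of Lawson [11] and Roberts [16] show that compact semilattices and convex sets can lack continuous real-valued homomorphisms. The construction in Theorem 4.1 adapts Lawson's use of logarithms of cardinalities.

## 2 Preliminaries

Short proofs appear in the main body and the rest in the appendix.

### 2.1 Product Networks

Let $\Omega$ be a compact metric space and $\mathcal M(\Omega)$ the set of its finite multisets, including the empty one. We write $A+B$ for multiset union. Approximation always means uniform approximation on $\mathcal M(\Omega)$, so it covers all finite point clouds.

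Let $\mathbb D$ be the closed complex unit disc and $\|\cdot\|$ the maximum norm. Put $\operatorname{prod}_\varphi(A)=\prod_{a\in A}\varphi(a)$, taken componentwise. A **product network** of width $W$ is a function $\rho\circ\operatorname{prod}_\varphi$ with $\varphi:\Omega\to\mathbb D^W$ and $\rho:\mathbb D^W\to\mathbb R$ continuous. A DeepSets network is a function $\rho(\sum_{a\in A}\psi(a))$ with $\psi:\Omega\to\mathbb R^W$ and $\rho$ continuous.

As in [20, 23], encoders are arbitrary continuous maps. Since $\mathbb D^W$ is compact, the decoder of a product network can be approximated by a neural network with one hidden layer [12]. On inputs of size at most $n$ the encoder can be replaced by a neural network too, with no change to $W$ or $\rho$.

### 2.2 Metric Monoids and Coresets

A **metric monoid** is a commutative monoid $(S,+,0)$ with a pseudometric $d$ such that $d(x+z,y+z)\le d(x,y)$. Thus errors in the terms of a sum at most add up. We write $x\approx_r y$ for $d(x,y)\le r$, and $\Sigma A$ for the sum of a finite multiset $A$ in $S$.

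Let $N_S(r)$ be the least number of sets of diameter at most $r$ covering $S$. The disc is a metric monoid under multiplication, with $N_{\mathbb D}(r)=O(r^{-2})$. Products of metric monoids carry the maximum metric.

**Definition 2.1.** An *$r$-coreset of size $k$* for a list $z_1,\dots,z_n$ in a metric monoid is a random vector $(m_1,\dots,m_n)$ of nonnegative integers, with finitely many outcomes, such that:

- $\mathbb E\,m_i=1$ for every $i$;
- every outcome has at most $k$ nonzero entries and satisfies $\sum_i m_iz_i\approx_r\sum_i z_i$.

Let $\kappa_S(r)$ be the least $k$ such that every finite list in $S^2\times\mathbb D^2$ has an $r$-coreset of size $k$.

So the same multiplicities must serve two lists of states and two lists of complex tags. The bound $\kappa_S$ also applies if some factors are omitted. For any real weights $c_i$, some outcome has $\sum m_ic_i\le\sum c_i$, and some outcome has the reverse inequality.

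### 2.3 The Memory of a Set Function

For $F:\mathcal M(\Omega)\to[0,1]$, the metric version of the Myhill–Nerode relation is

$$d_F(A,B)=\sup_{C\in\mathcal M(\Omega)}|F(A+C)-F(B+C)|.$$

It makes $\mathcal M(\Omega)$ a metric monoid $S_F$ of diameter at most $1$. Write $N_F$ and $\kappa_F$ for its covering and coreset numbers. The **memory** of $F$ is $H_F(r)=\log_2N_F(r)$.

We call $F$ **stable** if $x\mapsto\{x\}$ is continuous from $\Omega$ to $S_F$. This says that slightly moving *one* point has a small effect, whatever the other points are.

## 3 Universality Results

### 3.1 Coresets from Entropy

**Lemma 3.1** (Coreset Lemma). *Let $T$ be a metric monoid with $\int_0^1\log(1+\log N_T(r))\,dr<\infty$. For every $r>0$ there is a $k$ such that every finite list in $T$ has an $r$-coreset of size $k$. If $N_T(r)\le(C/r)^m$ for $r\le1$, one can take $k=O_{C,m}(\log(2/r))$.*

The proof (Appendix A) combines the exchange argument of Eisenbrand and Shmonin [6] with the pigeonhole step of Beck's partial coloring method [1].

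### 3.2 Monoid UAT

Call a monoid **irreversible** if $a\in b+S$ and $b\in a+S$ together imply $a=b$. Maxima, top-$k$ selection and saturating sums of nonnegative numbers are examples.

**Theorem 3.2** (Monoid-UAT). *Let $S$ be a metric monoid of diameter at most $1$ with $N_S(r)$ and $\kappa_S(r)$ finite for all $r>0$. For every $\epsilon\in(0,1)$ there are $W$, $\gamma>0$ and a continuous $\varphi:S\to\mathbb D^W$ such that, for all finite multisets $A,B$ in $S$,*

$$\|\operatorname{prod}_\varphi(A)-\operatorname{prod}_\varphi(B)\|\le\gamma\quad\Longrightarrow\quad\Sigma A\approx_\epsilon\Sigma B.$$

*The following refinements hold separately.*

1. *If $N_S(r),\kappa_S(r)\le(C/r)^m$ for $r\le1$, one can take $W,1/\gamma\le C'\epsilon^{-m'}$. Here $m'$ depends only on $m$, and $C'$ only on $C$ and $m$.*
2. *If $S$ is a compact metric space and is irreversible, one can take $\varphi$ with values in $(0,1]^W$.*

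The proof occupies Appendices B–E and has three stages. First, each input nearly absorbs some element $e$, its *context*, relative to which it has bounded *mass*. Mass measures the rate at which repeating an element causes change that cannot be undone. Second, finitely many pooled statistics determine $\Sigma A$ up to corrections of small mass. Third, these corrections are nearly invertible, so they behave like elements of a compact group and can be detected by complex phases.

### 3.3 Set Function UAT

**Theorem 3.3** (Characterization). *A function $F:\mathcal M(\Omega)\to[0,1]$ is a uniform limit of product networks if and only if it is stable and $N_F(r),\kappa_F(r)<\infty$ for every $r>0$.*

*Proof.* Suppose the conditions hold. Apply Theorem 3.2 to $S_F$ and compose the encoder with $x\mapsto\{x\}$. This gives a continuous $\varphi:\Omega\to\mathbb D^W$ such that $\gamma$-close products force $|F(A)-F(B)|\le\epsilon$. Define

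$$\rho(u)=\inf_B\Big[F(B)+\gamma^{-1}\|u-\operatorname{prod}_\varphi(B)\|\Big].\tag{1}$$

This function is $\gamma^{-1}$-Lipschitz. Let $u=\operatorname{prod}_\varphi(A)$. Choosing $B=A$ gives $\rho(u)\le F(A)$. For any $B$, the bracket is at least $F(A)-\epsilon$ if the norm is at most $\gamma$, and at least $1$ otherwise. Hence $|\rho(u)-F(A)|\le\epsilon$.

Conversely, let $\rho\circ\operatorname{prod}_\varphi$ be within $\epsilon$ of $F$. Choose $\gamma\le\epsilon$ so that $\rho$ varies by at most $\epsilon$ on $\gamma$-close arguments. Multiplication in $\mathbb D^W$ does not expand distances, so $\gamma$-close products force $d_F(A,B)\le3\epsilon$.

It follows that $N_F(3\epsilon)<\infty$, and that $d_F(\{x\},\{y\})\le3\epsilon$ for $y$ near $x$. Applying Lemma 3.1 in $\mathbb D^{2W+2}$ with precision $\gamma$ gives $\kappa_F(3\epsilon)<\infty$. Since $\epsilon$ is arbitrary, all three conditions hold. $\square$

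**Theorem 3.4** (Memory-UAT). *Let $F:\mathcal M(\Omega)\to[0,1]$ be stable and satisfy*

$$\int_0^1\log\big(1+H_F(r)\big)\,dr<\infty.$$

*Then $F$ is a uniform limit of product networks. If $N_F(r)\le(C/r)^m$ for $r\le1$, error $\epsilon$ is attained with width and decoder Lipschitz constant bounded by a polynomial in $1/\epsilon$ that depends only on $C$ and $m$.*

*Proof.* The covering numbers of $S_F^2\times\mathbb D^2$ are $O(N_F(r)^2r^{-4})$, so Lemma 3.1 bounds $\kappa_F$. Apply Theorem 3.3, using refinement 1 of Theorem 3.2 for the quantitative claim. $\square$

The condition holds whenever $H_F(r)\le\exp(O(r^{-\alpha}))$ with $\alpha<1$. For comparison, a Hausdorff-Lipschitz function of point clouds in $[0,1]^d$ has $H_F(r)=O(r^{-d})$.

A **bounded Hölder pooling** is a commutative monoid operation $\oplus$ on a compact set $Z\subseteq\mathbb R^m$ such that $\|x\oplus z-y\oplus z\|\le L\|x-y\|^\alpha$ for some $L,\alpha>0$.

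**Corollary 3.5.** *The polynomial bounds of Theorem 3.4 hold for $F:\mathcal M(\Omega)\to[0,1]$ in each of the following cases.*

1. *$F(A)=g(\bigoplus_{a\in A}h(a))$, where $\oplus$ is a bounded Hölder pooling, $h$ is continuous and $g$ is Lipschitz.*
2. *$F$ is the output of a recurrence $z_t=u(z_{t-1},x_t)$, with $z_0$ fixed, $u$ continuous and states in a bounded subset of $\mathbb R^m$. Any common continuation from reachable states $z,z'$ gives outputs within $L\|z-z'\|^\alpha$, for fixed $L,\alpha>0$.*

*Proof.* Let $z_A$ be the state reached on $A$, in any chosen order. In both cases $d_F(A,B)\le L'\|z_A-z_B\|^\alpha$ for some $L'$. Thus $F$ is stable and $N_F(r)=O(r^{-m/\alpha})$. $\square$

In the second case only the output has to be order-invariant. Multiplication on $\mathbb D^W$ is itself a bounded Hölder pooling, and Lipschitz readouts are dense among continuous ones. Therefore **product networks have the same uniform closure as the networks built from all bounded Hölder poolings together.**

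### 3.4 Consequences for Standard DeepSets

**Corollary 3.6.** *DeepSets networks uniformly approximate:*

1. *every uniform limit of product networks, if $\Omega\subseteq\mathbb R$;*
2. *every network with an irreversible bounded Hölder pooling and continuous encoder and readout, for any $\Omega$.*

*Proof.* For the first claim, fix a channel $\varphi:\Omega\to\mathbb D$ and $\gamma\in(0,1)$. Extend $\varphi/|\varphi|$ from the compact set $K=\{|\varphi|\ge\gamma\}$ to $\mathbb R$, using shortest arcs across bounded gaps and constants on unbounded ones. The extension has a continuous argument $v$. Put $\varphi'=\max(|\varphi|,\gamma)e^{iv}$.

The products of $\varphi$ and $\varphi'$ agree on multisets in $K$. On any other multiset both have modulus at most $\gamma$. The product of $\varphi'$ is a continuous function of the sums of $\log|\varphi'|$ and $v$. Taking $\gamma$ small in each channel proves the claim.

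For the second claim, give $Z$ the metric $d(x,y)=\min\{1,\sup_z\|x\oplus z-y\oplus z\|\}$. This makes $Z$ a compact metric monoid with its original topology and polynomial covering numbers. Lemma 3.1 and refinement 2 of Theorem 3.2 give positive channels, whose logarithms can be summed. Rescale the readout into $[0,1]$. It is uniformly continuous, so (1) supplies a decoder. $\square$

## 4 Limitations of Product Networks and DeepSets

The results here allow arbitrary decoders and are proved in Appendix F. The first two allow any continuous $\varphi:[0,1]\to\mathbb C^W$, so they also cover DeepSets by exponentiation.

**Theorem 4.1.** *There is a stable $F:\mathcal M([0,1])\to[0,1]$ with $H_F(r)\le\exp(O(1/r))$ such that, for every $W$, every continuous $\varphi$ and every function $\rho$,*

$$\sup_A|F(A)-\rho(\operatorname{prod}_\varphi(A))|\ge\tfrac12.$$

Thus the exponent $\alpha<1$ cannot be improved, and the coreset condition in Theorem 3.3 cannot be dropped. The example is a normalized logarithm of the number of occupied cells. A union occupies at most twice as many cells as its larger part, which keeps the memory finite. However, the large count cannot be reproduced by a bounded number of points.

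Next, a polynomial dependence on $1/\epsilon$ is unavoidable, already for max-pooling.

**Proposition 4.2.** *Every function $\rho\circ\operatorname{prod}_\varphi$ of width $W$ has uniform error at least $1/(6W+2)$ for the maximum of a nonempty multiset in $[0,1]$.*

Finally, some hypothesis is needed in Corollary 3.6. The following is a direct application of the Hobby–Rice argument [9]. See [18] for related Borsuk–Ulam bounds.

**Proposition 4.3.** *Sum-pooling with a continuous encoder of width less than $2n$ has error at least $1$ for the product of $n$ unit complex numbers.*

## 5 Conclusion

A new bounded Hölder pooling may save width or ease training, but it cannot enlarge the class of functions that multiplication approximates. That class is characterized by stability, finite memory and coresets, and the coreset condition is automatic below an exponential memory threshold.

Two questions remain open. We have not determined the best exponent in the polynomial width bound. We also have not treated general poolings with unbounded states. Sums and means can be recovered from products by taking logarithms, but we do not know whether every Lipschitz pooling on $\mathbb R^m$ admits a comparable simulation.

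# Appendix

In Appendices B–E, $S$ satisfies the hypotheses of Theorem 3.2, and $N=N_S$, $\kappa=\kappa_S$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with $\|t\|_{\mathbb T}$ the distance to $0$. Note that $\|s-t\|_{\mathbb T}\le2|e^{is}-e^{it}|$. For $f$ with values in $\mathbb R$ or $\mathbb T$, write $f(A)=\sum_{x\in A}f(x)$.

Our partitions of unity are obtained by normalizing the functions $(r-d(\cdot,y_j))_+$ over an $r/2$-net $\{y_j\}$. Their sizes are therefore bounded by covering numbers.

## A Coreset Lemma

*Proof of Lemma 3.1.* For real $k\ge1$ let $s(k)=\inf\{t>0:N_T(t)\le2^{k/4}\}$. This function is non-increasing.

Consider a list of $k\ge30$ terms. There are at least $2^k/(k+1)$ index sets of size $\lfloor k/2\rfloor$. At least $2^{3k/4}/(k+1)$ of them have sums in a common set of diameter at most $s(k)+2^{-k}$. A Hamming ball of radius $k/8$ contains at most $2^{0.55k}$ sets, which is fewer. Hence two of these index sets $I,J$ satisfy $|I\setminus J|=|J\setminus I|>k/16$.

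Toss a fair coin. On heads, delete the terms in $I\setminus J$ and double those in $J\setminus I$. On tails, do the reverse. The total changes by at most $s(k)+2^{-k}$, and each multiplicity keeps its expectation. Counting a doubled term as one term, the length drops by a factor of at least $\lambda=16/15$.

Repeat until at most $k_0$ terms remain, where $k_0\ge30$. The result is a coreset of size $k_0$ with error at most

$$\sum_{j\ge0}\Big(s(k_0\lambda^j)+2^{-k_0\lambda^j}\Big).\tag{2}$$

If $s(\lambda^j)>t$, then $\lambda^j<4\log_2N_T(t)$. Therefore

$$\sum_{j\ge0}s(\lambda^j)\le\int_0^{\operatorname{diam}T}\Big(1+\log_\lambda\big(1+4\log_2N_T(t)\big)\Big)\,dt<\infty,$$

so (2) tends to $0$ as $k_0\to\infty$. In the polynomial case $s(k)\le C2^{-k/(4m)}$ for large $k$, and (2) decays exponentially in $k_0$. $\square$

## B Contexts and Mass

For $e\in S$ define

$$d_e(x,y)=d(e+x,e+y),\qquad |x|_e=\inf_z d_e(x+z,0).$$

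Then $(S,d_e)$ is a metric monoid and $d_{e+z}\le d_e\le d$. The quantity $|x|_e\in[0,1]$ measures how far $x$ is from invertible in the presence of $e$. It is $1$-Lipschitz in $x$, and the definitions give

$$|x|_e\le|x+y|_e\le|x|_e+|y|_e,\qquad d_e(x,y)\le d_e(x+p,y+p)+2|p|_e.\tag{3}$$

Given $\delta\in(0,1)$, define the **mass**

$$w_e(x)=\sup_{n\ge1}\frac{(|nx|_e-\delta)_+}{n\delta}.$$

This is a variant of the escape norm from the solution of Hilbert's fifth problem [7]. It is $\delta^{-1}$-Lipschitz, is at most $\delta^{-1}$, and satisfies

$$|nx|_e\le\delta\,(1+n\,w_e(x)).\tag{4}$$

**Lemma B.1** (Context Lemma). *There are a finite set $E\subseteq S$ and $M\ge1$ such that every finite multiset $A$ has an $e\in E$ with $\Sigma A+e\approx_\delta\Sigma A$ and $w_e(A)\le M$.*

*Proof.* Put $L=N(\delta/4)$, $\nu=\delta/(4L)$, $k=\kappa(\delta/2)$ and $M=N(\nu)(k+1)/\delta$. Let $E$ be a $\nu$-net containing $0$, with at most $N(\nu)+1$ points. Write $a=\Sigma A$.

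First, $w_e(C)>k/\delta$ implies $|\Sigma C|_e>\delta/2$. To see this, take an outcome of a $\delta/2$-coreset for $C$ whose mass is at least $w_e(C)$. One of its terms $mx$ has $m\,w_e(x)>1/\delta$. So some $n$ satisfies $m(|nx|_e-\delta)_+>n$. This forces $n<m$ and $|nx|_e>\delta$. By (3) the coreset sum has $|\cdot|_e>\delta$, which proves the claim.

Second, if $w_e(A)>M$, there is a $t\in S$ with

$$|t|_e>\delta/2,\qquad a+t\approx_\nu a.\tag{5}$$

Greedily extract $N(\nu)$ disjoint parts of $A$, each of mass in $(k/\delta,(k+1)/\delta]$. Two of their $N(\nu)+1$ partial sums, counting the empty one, are within $\nu$. Write them as $s$ and $s+t$, where $t$ is the sum of one or more parts. The first claim and (3) give $|t|_e>\delta/2$. Since $s$ is a summand of $a$, we also have $a+t\approx_\nu a$.

Now start with $e_0=0$. While $w_{e_i}(A)>M$, choose $t_i$ by (5) and choose $e_{i+1}\in E$ within $\nu$ of $e_i+t_i$. Suppose $e_0,\dots,e_L$ are all defined. For $i<j\le L$, the point $e_j$ is within $L\nu$ of $e_i+t_i+\dots+t_{j-1}$, so

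$$d(e_i,e_j)\ge|t_i|_{e_i}-L\nu>\delta/4.$$

This contradicts $N(\delta/4)=L$. The process therefore stops at some $i<L$. There $w_{e_i}(A)\le M$ and $d(a+e_i,a)\le2i\nu\le\delta$. $\square$

## C Approximate Characters and Phases

The next lemma models the nearly invertible elements by a finite abelian group and applies Bogolyubov's argument (see [19]). It is important that $\Lambda$ does not depend on $\beta$.

**Lemma C.1.** *For each $\epsilon\in(0,1)$ there is $\Lambda\ge1/\epsilon$ such that for each $\beta\in(0,1)$ there is $\Delta>0$ with the following property. For every $c\in S$, the set $U=\{x:|x|_c\le\Delta\}$ carries a family $X_c$ of at most $\Lambda$ continuous maps $\chi:U\to\mathbb T$, including the zero map, such that:*

1. *$\|\chi(x+y)-\chi(x)-\chi(y)\|_{\mathbb T}\le\beta$ whenever $x+y\in U$;*
2. *$\|\chi(x)-\chi(y)\|_{\mathbb T}\le\Lambda d_c(x,y)+\beta$ for $x,y\in U$;*
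3. *if $x,y\in U$ and $\|\chi(x)-\chi(y)\|_{\mathbb T}\le1$ for all $\chi\in X_c$, then $d_c(x,y)\le\epsilon$.*

*Proof.* Distances in $S$ are measured by $d_c$ throughout. Set

$$\alpha=\frac1{2N(\epsilon/32)},\quad\Lambda=\frac{32}{\alpha^4\epsilon},\quad r=\frac\beta{33\Lambda},\quad s=\frac r{2N(r)},\quad\Delta=\frac s{2N(s)}.$$

*A finite model.* Choose an $r$-net $\{u_i\}\subseteq U$ of $U$ with at most $N(r)$ points. Two of $0,u_i,\dots,N(s)u_i$ are within $s$. Cancelling by (3) gives an integer $L_i\ge1$ with

$$d_c(L_iu_i,0)\le s+2N(s)\Delta=r/N(r).$$

Let $\Gamma=\prod_i\mathbb Z/L_i\mathbb Z$, with standard generators $b_i$. Define $\pi(g)=\sum_ig_iu_i$, using representatives $0\le g_i<L_i$. Then $\pi(g+h)\approx_r\pi(g)+\pi(h)$ and $\pi(b_i)\approx_ru_i$. The invariant pseudometric $D(g,h)=\max_{v\in\Gamma}d_c(\pi(g+v),\pi(h+v))$ therefore satisfies

$$d_c(\pi(g),\pi(h))\le D(g,h)\le d_c(\pi(g),\pi(h))+2r.$$

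*Characters of the model.* Let $f(g)=(1-8D(g,0)/\epsilon)_+$. Pull back an optimal cover of $S$ by sets of diameter at most $\epsilon/32$. One preimage has density at least $2\alpha$ and $D$-diameter at most $\epsilon/32+2r\le\epsilon/16$. Translating it to contain $0$ shows that $f$ has mean at least $\alpha$.

For a homomorphism $\xi:\Gamma\to\mathbb T$, put $\hat f(\xi)=\mathbb E_g\,f(g)e^{-i\xi(g)}$. This is real because $f$ is even. Let $\Xi=\{\xi:|\hat f(\xi)|\ge\alpha^2/2\}$. Then $0\in\Xi$, and Parseval's identity gives $|\Xi|\le4/\alpha^4\le\Lambda$. Translating $f$ by $g$ changes it by at most $8D(g,0)/\epsilon$, so $|e^{i\xi(g)}-1|\,|\hat f(\xi)|\le8D(g,0)/\epsilon$. Hence

$$\|\xi(g)\|_{\mathbb T}\le\Lambda D(g,0)\qquad(\xi\in\Xi).\tag{6}$$

Conversely, suppose $\|\xi(g)\|_{\mathbb T}\le\pi/2$ for all $\xi\in\Xi$. Then

$$(f*f*f*f)(g)=\sum_\xi\hat f(\xi)^4\cos\xi(g)\ge\alpha^4-\alpha^4/4>0.$$

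So $g$ is a sum of four elements of the support of $f$, and $D(g,0)\le\epsilon/2$.

*Transfer to $U$.* Take a partition of unity $\{\lambda_i\}$ on $U$ with $\lambda_i$ vanishing outside the $2r$-ball about $u_i$. For $\xi\in\Xi$ define

$$\chi(x)=\arg\sum_i\lambda_i(x)e^{\sqrt{-1}\,\xi(b_i)}.$$

If $u_i$ and $u_j$ are both within $2r$ of $x$, then $D(b_i,b_j)\le8r$. By (6), $\chi$ is well defined and continuous, and $\chi(x)$ is within $8\Lambda r$ of $\xi(b_i)$ for each such $i$.

For $x\in U$ choose a generator $b_x$ whose net point is within $r$ of $x$. Then $\pi(b_x)\approx_{2r}x$, and so

$$D(b_x+b_y,b_{x+y})\le9r,\qquad d_c(x,y)-4r\le D(b_x,b_y)\le d_c(x,y)+6r.$$

Properties 1 and 2 follow from (6), with errors $33\Lambda r=\beta$ and $22\Lambda r$. Under the hypothesis of property 3, $\|\xi(b_x-b_y)\|_{\mathbb T}\le1+16\Lambda r<\pi/2$ for all $\xi\in\Xi$. Thus $d_c(x,y)\le\epsilon/2+4r\le\epsilon$. $\square$

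The error $\beta$ could accumulate over a long input. We prevent this with a local form of Hyers' stability argument [10], followed by a coreset.

**Lemma C.2** (Phase Lemma). *Let $e\in S$, $\eta,\beta\in(0,1)$, $k=\kappa(\eta)$ and $U=\{x:|x|_e\le4k\delta\}$. Let $\chi:U\to\mathbb T$ be continuous and satisfy property 1 above. There is a continuous $\theta:\{w_e\le1\}\to\mathbb T$ such that every multiset $P$ with $w_e(P)\le1$ has a $p\in S$ with*

$$p\approx_\eta\Sigma P,\qquad|p|_e\le2k\delta,\qquad\|\chi(p)-\theta(P)\|_{\mathbb T}\le2\eta+3k\beta.$$

*If $\chi=0$, one can take $\theta=0$.*

*Proof.* For $x+y\in U$, let $c(x,y)\in[-\beta,\beta]$ be the real lift of $\chi(x+y)-\chi(x)-\chi(y)$. It is continuous. When $x+y+z\in U$, the identity

$$c(x,y)+c(x+y,z)=c(x,y+z)+c(y,z)$$

holds modulo $2\pi$, and hence in $\mathbb R$ because $4\beta<2\pi$.

Fix $x$ with $w_e(x)\le1$ and put $\tau=1/w_e(x)\in[1,\infty]$. By (4), $nx\in U$ for $n\le3\tau$. For such $n\ge1$ let $h_n=\sum_{i=1}^{n-1}c(ix,x)$, so that $\chi(nx)=n\chi(x)+h_n$. Induction on $n'$ with the identity above gives $h_{n+n'}-h_n-h_{n'}=c(nx,n'x)$ for $n+n'\le3\tau$. Substituting this into

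$$\sum_{i=1}^{n'}(h_{i+n}-h_i)=\sum_{i=1}^{n}(h_{i+n'}-h_i)$$

yields

$$\Big|\frac{h_n}n-\frac{h_{n'}}{n'}\Big|\le\beta\Big(\frac1n+\frac1{n'}\Big).\tag{7}$$

Define $t(x)=\sum_{n\ge1}(1-|n-\tau|)_+\,h_n/n$ if $\tau<\infty$. If $\tau=\infty$, define $t(x)=\lim_n h_n/n$, which exists by (7). In both cases (7) gives

$$|t(x)-h_n(x)/n|\le2\beta/n\qquad(1\le n\le\tau).$$

The function $t$ is clearly continuous where $\tau<\infty$. Near a point with $\tau=\infty$, the last inequality holds for each fixed $n$ and $h_n$ is continuous, so $t$ is continuous there too. Put $\theta=\chi+t$. Then $\|\chi(nx)-n\theta(x)\|_{\mathbb T}\le2\beta$ whenever $n\ge1$ and $n\,w_e(x)\le1$.

Given $P$, take an $\eta$-coreset for the list $(x,e^{i\theta(x)})_{x\in P}$. Choose an outcome $p=\sum m_jx_j$ with $\sum m_jw_e(x_j)\le1$. By (4), $|p|_e\le(k+1)\delta\le2k\delta$. Property 1 and the preceding estimate put $\chi(p)$ within $3k\beta$ of $\sum m_j\theta(x_j)$. The tag coordinate puts that sum within $2\eta$ of $\theta(P)$. $\square$

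## D Exchange Lemma

**Lemma D.1.** *Let $w:S\to[0,\infty)$ and $\theta:\{w\le1\}\to\mathbb T$ be continuous, and let $M\ge1$ and $\eta\in(0,1)$. There are $\gamma>0$ and a continuous $\varphi:S\to\mathbb D^W$ with the following property. If $w(A)\le M$ and $\|\operatorname{prod}_\varphi(A)-\operatorname{prod}_\varphi(B)\|\le\gamma$, there are multisets $P,Q$ with*

$$w(P),w(Q)\le1,\qquad\Sigma A+\Sigma P\approx_{7\eta}\Sigma B+\Sigma Q,\qquad\|\theta(P)-\theta(Q)\|_{\mathbb T}\le14\eta.$$

*If $\theta=0$, all channels can be taken positive.*

*Proof.* Let $T=S\times\mathbb D$, written additively, and put $\hat x=(x,e^{i\theta(x)})$. Write $\hat A$ for the corresponding multiset in $T$. We use the elementary fact that

$$0\le s\le1,\quad|e^{-s}-e^{-t}|\le\lambda\le\tfrac15\quad\Longrightarrow\quad|s-t|\le6\lambda.\tag{8}$$

**Step 1: Parameters.** Set

$$\sigma=\tfrac1{14},\quad k=\kappa(\eta),\quad\eta'=\frac1k\min\Big\{\eta,\frac\sigma{72M}\Big\},\quad k'=\kappa(\eta'),\quad R=\frac{kk'}\sigma,\quad\nu=\frac\eta{13MR}.$$

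Take a partition of unity $f_1,\dots,f_J$ on $T$, with $f_j$ vanishing outside the $\nu$-ball about a point $y_j$. Set

$$\omega=\min\Big\{\frac1R,\frac{\sigma^2}{72JM}\Big\},\qquad L=\lfloor6M/\omega\rfloor+1.$$

Take a partition of unity $g_1,\dots,g_{J'}$ on $S$, with each set $\{g_l>0\}$ of diameter at most $\eta/L$. Finally, put $\gamma=\min\{\eta,\ \sigma/(18L(J+J'))\}$.

**Step 2: Channels.** For $0<w(x)\le\omega$ let $\tau(x)=1/(Rw(x))\ge1$ and $p_n(x)=(1-|n-\tau(x)|)_+$. These numbers form a probability distribution on integers $n\in[\tau/2,2\tau]$.

Divide $[\omega/2,\omega]$ into $L$ equal intervals. For each interval $[t,t']$, let $\xi(x)$ equal $1$ if $w(x)\le t$, equal $0$ if $w(x)\ge t'$, and be affine in $w(x)$ in between. Define

$$\psi_j(x)=\xi(x)\sum_{n\ge1}\frac{p_n(x)f_j(n\hat x)}{Rn},$$

with value $0$ if $w(x)=0$ or $w(x)>\omega$. Since $0\le\psi_j\le2w$, this is continuous also where $w=0$.

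The *real features* are $w$ and, for each of the $L$ cutoffs $\xi$, the functions $\psi_j$ and $(1-\xi)g_l$. Each real feature $h$ supplies a channel $e^{-h/L}$. By (8), if $h(A)\le L$ then

$$|h(A)-h(B)|\le6L\gamma\le\frac{\sigma}{3(J+J')}.\tag{9}$$

Unless $\theta=0$, each cutoff also supplies a continuous *phase channel*. It equals $(2\xi-1)e^{i\theta}$ where $\xi\ge1/2$, and $1-2\xi$ elsewhere.

**Step 3: Heavy points.** By (9), $w(B)\le2M$. So fewer than $L$ points of $A+B$ have $w>\omega/2$. Choose an interval whose interior contains none of their $w$-values, and use its cutoff from now on. Every point of $A+B$ is then *light* ($\xi=1$) or *heavy* ($\xi=0$). Write $A=A_\ell+A_h$ and $B=B_\ell+B_h$. All real features for this cutoff have sum at most $L$ on $A$, so (9) applies to them. The phase channel gives

$$|e^{i\theta(A_\ell)}-e^{i\theta(B_\ell)}|\le\eta.\tag{10}$$

By (9), $\sum_l|g_l(A_h)-g_l(B_h)|<1$. In particular $|A_h|=|B_h|$. For a sub-multiset $A'$ of $A_h$, let $I=\{l:g_l(A')>0\}$, and let $B'$ consist of the points of $B_h$ within $\eta/L$ of $A'$. Then

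$$|A'|\le\sum_{l\in I}g_l(A_h)<1+\sum_{l\in I}g_l(B_h)\le1+|B'|.$$

Hall's marriage theorem [8] now matches $A_h$ to $B_h$, moving each point by at most $\eta/L$. Therefore

$$\Sigma A_h\approx_\eta\Sigma B_h.\tag{11}$$

**Step 4: Classes of light points.** Let $A_0,B_0$ be the points of $A,B$ with $w=0$. Independently give each remaining light occurrence $x$ a label $(n_x,j)$, with probability $p_{n_x}(x)f_j(n_x\hat x)$. Call $j$ its *class* and $c_x=1/(Rn_x)$ its *charge*. Then

$$n_x\hat x\approx_\nu y_j,\qquad w(x)/2\le c_x\le2w(x).$$

For $1\le j\le J$, let $A_j,B_j$ be the classes and $\alpha_j,\alpha_j'$ their total charges. We have $\mathbb E\,\alpha_j=\psi_j(A)$ and

$$\sum_j\operatorname{Var}\alpha_j\le\sum_{x\in A_\ell}4w(x)^2\le8\omega M.$$

By Cauchy–Schwarz, $\mathbb E\sum_j|\alpha_j-\psi_j(A)|\le\sqrt{8J\omega M}\le\sigma/3$. The same holds for $B$. Fix labels for $A$ and for $B$ that attain these bounds. Together with (9), this gives

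$$\sum_j|\alpha_j-\alpha_j'|\le\sigma,\qquad\sum_j(\alpha_j+\alpha_j')\le6M.$$

**Step 5: Two rounds of coresets.** Apply an $\eta$-coreset to the list $(\Sigma\hat A_j,\Sigma\hat B_j)_{j=1}^J$ in $T^2$. Use the weights $|\alpha_j-\alpha_j'|/\sigma+(\alpha_j+\alpha_j')/(6M)$, whose total is at most $2$. We obtain multiplicities $m_j$, at most $k$ of them nonzero, that preserve both totals within $\eta$ and satisfy

$$\sum_jm_j|\alpha_j-\alpha_j'|\le2\sigma,\qquad\sum_jm_j(\alpha_j+\alpha_j')\le12M.$$

From now on $j$ ranges over the classes with $m_j>0$. For each one, apply an $\eta'$-coreset to the elements $(\hat x,e^{-c_x/(12M)})$, with $x$ running through $m_j$ copies of $A_j$. Any outcome has at most $k'$ terms $l_x\hat x$. By (8), its total charge is within $72M\eta'\le\sigma/k$ of $m_j\alpha_j$.

Divide each $l_x$ by $n_x$. Let $\mu_j$ be the sum of the quotients, and let $C_j$ be the multiset of leftover copies. The charge of $C_j$ is at most $k'/R=\sigma/k$. Hence

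$$m_j\Sigma\hat A_j\approx_{\eta'+\mu_j\nu}\mu_jy_j+\Sigma\hat C_j,\qquad|\mu_j/R-m_j\alpha_j|\le2\sigma/k.$$

Define $\mu_j'$ and $C_j'$ from $B_j$ in the same way. Summing over the at most $k$ classes gives

$$\sum_j|\mu_j-\mu_j'|\le6\sigma R,\qquad\sum_j(\mu_j+\mu_j')\le13MR.$$

**Step 6: The exchange.** If $\mu_j\ne\mu_j'$, choose an occurrence $x$ in $A_j+B_j$ and let $Y_j$ consist of $n_x$ copies of it. Then $Y_j$ has charge $1/R$ and $\Sigma\hat Y_j\approx_\nu y_j$. Define the multisets

$$P=B_0+\sum_j\big(C_j'+(\mu_j'-\mu_j)_+Y_j\big),\qquad Q=A_0+\sum_j\big(C_j+(\mu_j-\mu_j')_+Y_j\big).$$

Mass is at most twice charge, so $w(P),w(Q)\le2(\sigma+6\sigma)=1$. Both $\Sigma\hat A_\ell+\Sigma\hat P$ and $\Sigma\hat B_\ell+\Sigma\hat Q$ lie within $\eta+k\eta'+13MR\nu\le3\eta$ of

$$\Sigma\hat A_0+\Sigma\hat B_0+\sum_j\Big(\Sigma\hat C_j+\Sigma\hat C_j'+\max(\mu_j,\mu_j')\,y_j\Big).$$

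So they are within $6\eta$ of each other. The $S$-coordinate and (11) give $\Sigma A+\Sigma P\approx_{7\eta}\Sigma B+\Sigma Q$. The $\mathbb D$-coordinate and (10) give $|e^{i\theta(P)}-e^{i\theta(Q)}|\le7\eta$. $\square$

## E Monoid UAT

*Proof of Theorem 3.2.* It suffices to obtain error $10\epsilon$. Take $\Lambda$ from Lemma C.1 and set

$$\eta=\frac1{100\Lambda}\le\frac{\epsilon}{100},\qquad k=\kappa(\eta),\qquad\beta=\frac1{20k}.$$

Take $\Delta$ from the same lemma and put $\delta=\min\{\Delta,\eta\}/(4k)$. Take $E$ and $M$ from Lemma B.1. Let $Z$ be an $\eta$-net of $S$ with at most $N(\eta)$ points.

For each $e\in E$, $z\in Z$ and $\chi\in X_{e+z}$, apply Lemma C.2 to obtain a phase $\theta$. This is allowed because $|x|_{e+z}\le|x|_e$ and $4k\delta\le\Delta$. Then apply Lemma D.1 to $w_e,\theta,M,\eta$. Let $\varphi$ collect all the resulting channels, and let $\gamma$ be the least resulting tolerance.

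Suppose $A$ and $B$ have $\gamma$-close products. Write $a=\Sigma A$ and $b=\Sigma B$. Choose $e$ for $A$ by Lemma B.1, choose $z\in Z$ within $\eta$ of $a$, and put $c=e+z$. For each $\chi\in X_c$, Lemmas D.1 and C.2 give $p_\chi,q_\chi\in S$ with $|p_\chi|_e,|q_\chi|_e\le\frac12\min\{\Delta,\eta\}$ and

$$a+p_\chi\approx_{9\eta}b+q_\chi,\qquad\|\chi(p_\chi)-\chi(q_\chi)\|_{\mathbb T}\le18\eta+6k\beta.\tag{12}$$

Let $p,q$ be the pair for $\chi=0$. For any $\chi\in X_c$,

$$a+p+q_\chi\approx_{9\eta}b+q+q_\chi\approx_{9\eta}a+q+p_\chi.$$

Hence $d_c(p+q_\chi,\,q+p_\chi)\le20\eta$, and both arguments lie in the domain of $\chi$. Properties 1 and 2 of Lemma C.1, together with (12), give

$$\|\chi(p)-\chi(q)\|_{\mathbb T}\le20\Lambda\eta+3\beta+18\eta+6k\beta<1.$$

By property 3, $d_c(p,q)\le\epsilon$. Thus $d_e(a+p,a+q)\le\epsilon+2\eta$, and (12) gives $d_e(a+q,b+q)\le\epsilon+11\eta$. Cancelling $q$ by (3) yields $d_e(a,b)\le2\epsilon$. Since $a+e\approx_\delta a$, we get $a\approx_{3\epsilon}b+e$.

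Exchanging $A$ and $B$ gives an $e'$ with $b+e'\approx_\delta b$ and $b\approx_{3\epsilon}a+e'$. Therefore

$$a\approx_{3\epsilon}b+e\approx_\epsilon b+e+e'\approx_{3\epsilon}a+e'\approx_{3\epsilon}b,$$

which is the main claim.

For refinement 1, note that the parameters in Appendices B–E are chosen in a fixed finite sequence. Each is obtained from earlier ones by sums, products, reciprocals, minima, rounding, and evaluations of $N$, $N_{\mathbb D}$ or $\kappa$. If these functions are polynomially bounded, every parameter and its reciprocal is polynomially bounded in $1/\epsilon$. This includes $1/\gamma$ and the total width, which is at most $|E|\,|Z|\,\Lambda\,(1+L(J+J'+1))$ in the notation of Appendix D.

For refinement 2, keep only the channels for $\chi=0$, which are positive. We still have $a+p\approx_{9\eta}b+q$, and there is a $v$ with $e+p+v\approx_\eta e$. Thus

$$a\approx_\delta a+e\approx_\eta a+e+p+v\approx_{9\eta}b+(q+e+v).$$

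So $a$ is within $\epsilon$ of $b+S$, and by symmetry $b$ is within $\epsilon$ of $a+S$. These two conditions force $d(a,b)\to0$ uniformly as $\epsilon\to0$. Otherwise compactness would give $a\ne b$ with $a\in b+S$ and $b\in a+S$, contradicting irreversibility. $\square$

## F Lower Bounds

We use the fact that a path-connected subgroup of $\mathbb R^n$ is a linear subspace [21].

**Lemma F.1.** *Let $\varphi:[0,1]\to\mathbb C^W$ be continuous and let $I_1,\dots,I_q$ be closed subintervals. One can mark at most $3W$ of them so that the following holds. If $I_i$ is unmarked and $x,y\in I_i$, there are multisets $P,Q$ in the marked intervals preceding $I_i$ with*

$$\operatorname{prod}_\varphi(P+\{x\})=\operatorname{prod}_\varphi(Q+\{y\}).$$

*Proof.* Define $\ell_i:I_i\to\mathbb C^W$ by taking a continuous logarithm of each channel that has no zero on $I_i$, and $0$ in the other coordinates.

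Process the intervals in order. Let $K$ be the set of channels with a zero on an interval marked so far. Let $V$ be the additive group generated by the coordinate subspace $\mathbb C^K$ and all increments $\ell_i(u)-\ell_i(v)$ on those intervals. It is path-connected, so it is a real linear subspace. Mark the next interval if doing so enlarges $K$ or $V$. Each mark increases $|K|+\dim_{\mathbb R}V$, which is at most $3W$.

If $I_i$ is left unmarked, every channel with a zero on $I_i$ is already in $K$, and $\ell_i(x)-\ell_i(y)\in V$. Outside the coordinates in $K$, this difference is a finite sum of increments on earlier marked intervals. Exponentiating gives $P,Q$ for which the channels outside $K$ agree. Add a zero of each channel in $K$ to both multisets. $\square$

*Proof of Theorem 4.1.* For each $k\ge1$ choose $2^k-1$ disjoint nondegenerate closed intervals in $(2^{-k},2^{1-k})$. Let $h_{k,i}$ be the tent function that equals $1$ at the midpoint of the $i$th interval and vanishes off its interior. With $\max\varnothing=0$, define

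$$u_{k,i}(A)=\max_{a\in A}h_{k,i}(a),\qquad F_k(A)=\frac1k\log_2\Big(1+\sum_iu_{k,i}(A)\Big),\qquad F=\sup_kF_k.$$

Then $0\le F\le1$, and

$$\max\{F_k(A),F_k(C)\}\le F_k(A+C)\le\max\{F_k(A),F_k(C)\}+1/k.$$

Put $G_K=\sup_{k>K}F_k$. Treating the levels $k\le K$ and $k>K$ separately gives

$$d_F(A,B)\le\max\Big\{2^{K+1}\max_{k\le K,\,i}|u_{k,i}(A)-u_{k,i}(B)|,\ \ |G_K(A)-G_K(B)|+\frac1K\Big\}.$$

On singletons $G_K\le1/K$, so this inequality shows that $F$ is stable. Quantizing $G_K$ and the fewer than $2^{K+1}$ values $u_{k,i}$ with $k\le K$ gives

$$N_F(2/K)\le K\,(K2^{K+1})^{2^{K+1}}.$$

Hence $H_F(r)\le\exp(O(1/r))$.

Given $\varphi$, apply Lemma F.1 to the intervals of a large level $k$. In each unmarked interval take $x$ to be the midpoint and $y$ an endpoint. Multiplying the resulting identities gives multisets $A,B$ with equal products. Here $A$ contains the midpoint of every unmarked interval, while every unmarked tent vanishes on $B$. Therefore

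$$F(A)\ge\frac{\log_2(2^k-3W)}k,\qquad F(B)\le\frac{\log_2(1+3W)}k.$$

The gap tends to $1$ as $k\to\infty$, so the uniform error is at least $1/2$. $\square$

*Proof of Proposition 4.2.* Split $[0,1]$ into $q=3W+1$ equal intervals, ordered from left to right. Lemma F.1 leaves one unmarked. Taking $x$ and $y$ to be its right and left endpoints gives two multisets with equal products whose maxima differ by $1/q$. $\square$

*Proof of Proposition 4.3.* Pad the encoder $\psi$ to width $2n-1$ and put $\Psi(t)=(\psi(e^{it}),t)\in\mathbb R^{2n}$. For $u$ on the Euclidean unit sphere of $\mathbb R^{2n+1}$, let $t_j=2\pi\sum_{l\le j}u_l^2$. The map

$$u\longmapsto\sum_{j=1}^{2n+1}\operatorname{sign}(u_j)\big(\Psi(t_j)-\Psi(t_{j-1})\big)$$

is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. All the increments together sum to $(0,2\pi)$. At the zero, those of each sign therefore sum to $(0,\pi)$.

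One sign occurs on at most $n$ intervals. Their left endpoints and their right endpoints give two multisets on the circle with equal encoder sums and opposite products. Pad both with copies of $1$ to reach size $n$. Any decoder errs by at least $1$ on one of them. $\square$
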